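# Minimizing Lifetime Ruin or Shortfall when the Risky Asset Can Jump

Claude

*Autonomous unpublished manuscript*

**Abstract:** An individual with an exponential lifetime consumes at a constant rate. She invests in an asset whose return is a square-integrable Lévy process with a Brownian component and a positive risk premium. Bayraktar and Young (2007c) found that, without jumps, four natural criteria all lead to heavy leveraging at low wealth, and they suggested that downward jumps might reduce it.

We show that no jump law and no monotone shortfall criterion, however path-dependent, keeps leverage bounded. We assume that the value function is finite and nonzero, and of linear growth if the asset can jump upward. It is then a classical solution of its Hamilton-Jacobi-Bellman equation between zero and the safe level. As wealth $w$ tends to zero, every position of size $O(\sqrt w)$ is strictly suboptimal, and the exponent $1/2$ is sharp.

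If the small jumps have power tails of index $\alpha\in(1,2)$, the position that minimizes the probability of ruin is asymptotic to a multiple of $w^{1-1/\alpha}$. It is a short position when small upward jumps dominate. With only downward jumps, the position that minimizes lifetime shortfall has a positive limit, and the two criteria share optimal strategies at all wealth levels if and only if there are no jumps.

## 1. Introduction

The probability of outliving one's wealth is an attractive criterion for a retiree because it requires no utility function. However, it gives uncomfortable advice. In a Black-Scholes market, Young (2004) showed that the optimal amount in the risky asset tends to a positive constant as wealth tends to zero. The ratio of this amount to wealth therefore explodes.

Bayraktar and Young (2007c) tried to remove this leveraging by changing the criterion. They found that expected lifetime shortfall leads to exactly Young's strategy, and that ruin at death and shortfall at death lead to larger positions. Bayraktar and Young (2007b) showed that a single strategy is optimal for all nonincreasing penalties of lifetime minimum wealth. Bayraktar and Young (2007a) imposed borrowing constraints, and Cohen and Young (2016) added a running penalty for poverty. Prices are continuous in all of these papers.

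At the end of their paper, Bayraktar and Young (2007c) proposed downward jumps as a possible remedy. There is a good reason to expect this to work. Liu, Longstaff, and Pan (2003) showed that an investor with power utility never borrows if the stock can lose almost all of its value at once.

Jumps are standard in the related problem of an insurer who invests to avoid ruin; see Hipp and Plum (2000), Schmidli (2002), and Belkina and Luo (2015). These papers also study the strategy at low surplus, and a square-root behavior appears in the first of them. The jumps there are claims, so their size does not depend on the investment. Hult and Lindskog (2011) allow jumps in prices but study large initial capital. In our problem the control is unbounded and scales the jumps, and the equation degenerates when the control vanishes.

Our contributions are as follows.

1. We prove that jumps cannot keep leverage bounded. The result covers an axiomatic class of monotone criteria that includes the four of Bayraktar and Young (2007c), subject to the finiteness and growth assumption (A) below. The Lévy measure is arbitrary apart from a second moment. We also prove that the value function is $C^2$ between zero and the safe level (Theorems 2.5 and 2.6).
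2. For the probability of ruin, we find the exact behavior of the optimal position at low wealth under a regular variation hypothesis (Theorem 3.1). Its order is decided by the small jumps rather than by crashes.
3. With downward jumps, we show that the identity between the ruin and shortfall strategies characterizes the Black-Scholes market (Theorem 3.6). If those jumps have index $\alpha\in(1,2)$, penalizing the size of the shortfall increases the position at low wealth by an unbounded factor.
4. We show that a non-monotone penalty on the deficit at ruin does bound leverage at low wealth. This result assumes compound Poisson crashes that can be nearly total and a hazard rate above the drift of the stock (Theorem 3.7).

An *optimal position* means a minimizer in the Hamilton-Jacobi-Bellman (HJB) equation. Inequality (2.13) shows that every optimal strategy uses these positions, and it bounds the loss from any other choice. We construct an optimal strategy only for the ruin problem with compound Poisson downward jumps. The other results do not depend on that construction.

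Our barrier and touching arguments follow the viscosity method; see Barles and Imbert (2008) for nonlocal equations. The main new step is Lemma 2.4, which shows that a zero position is strictly suboptimal even in the limit at the ruin level. The economic mechanism is the familiar gain from limited liability, which Kuszmaul (2026) studies in a discrete gambling model.

Section 2 treats general criteria. Section 3 treats lifetime ruin, lifetime shortfall, and the deficit at ruin. Section 4 concludes, and two longer proofs are in the appendices.

## 2. General Shortfall Criteria

Section 2.1 describes the market and the criteria. In Section 2.2 we prove that the value function is smooth, and in Section 2.3 we deduce that leverage is unbounded.

### 2.1. Financial Market and Shortfall Criteria

The individual consumes at rate $c>0$. The riskless asset earns $r>0$, and the risky asset follows $dS_t=S_{t-}(r\,dt+dR_t)$, in which

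$$R_t=\theta t+\sigma B_t+\int_0^t\!\!\int y\,\tilde N(ds,dy).\tag{2.1}$$

Here $\theta=\mu-r>0$, $\sigma>0$, and $B$ is a Brownian motion. The compensated Poisson measure $\tilde N$ has a Lévy measure $\nu$ on $(-1,\infty)\setminus\{0\}$ with $\int y^2\nu(dy)<\infty$. We say that *jumps are downward* if $\nu((0,\infty))=0$; this includes $\nu=0$.

If $\pi_t$ is the amount in the risky asset, wealth follows

$$dW_t=(rW_t-c)\,dt+\pi_t\,dR_t,\qquad W_0=w.\tag{2.2}$$

A strategy is a predictable process with $\int_0^t\pi_s^2ds<\infty$ almost surely for all $t$. It may be defined on any filtered probability space on which $R$ is a Lévy process with the law above. The time of death $\tau_d$ is independent of the filtration and is exponential with rate $\lambda>0$.

Write $b=c/r$ for the safe level, $M_t=\inf_{s\le t}W_s$, and $x_\pm=\max(\pm x,0)$. Equation (2.2) has two symmetries.

- *Translation.* Adding $\xi$ to $W_0$ adds $\xi e^{rt}$ to $W_t$.
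- *Scaling.* Multiplying $\pi$ and $b-W_0$ by $k>0$ multiplies $b-W_t$ by $k$.

We take the ruin level to be zero. A level $x<b$ reduces to this case if we replace $W$ by $W-x$ and $c$ by $c-rx$.

A *monotone shortfall criterion* is a measurable functional $F\ge0$ of càdlàg paths $\omega:[0,t]\to\mathbf R$, $t\ge0$, with the following properties.

- **(F1)** If $\omega\le\omega'$ on $[0,t]$, then $F(\omega)\ge F(\omega')$.
- **(F2)** For $0\le s\le t$, we have $F(\omega)\ge F(\omega(s+\cdot))$, with equality if $\inf_{[0,s)}\omega>0$.
- **(F3)** If $\inf\omega>0$, then $F(\omega)=0$.

Thus more wealth never hurts, erasing the past never hurts, and a solvent past carries no penalty. Define

$$J(w;\pi)=\mathbf E\big[F(W|_{[0,\tau_d]})\big],\qquad V(w)=\inf_\pi J(w;\pi).\tag{2.3}$$

The function $V$ is nonincreasing and vanishes on $[b,\infty)$. Throughout Section 2 we assume the following.

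- **(A)** $V$ is finite and not identically zero. If $\nu((0,\infty))>0$, then $V(w)=O(|w|)$ as $w\to-\infty$.

Properties (F1)-(F3) hold for $f(M_{\tau_d})$ whenever $f$ is nonincreasing and vanishes on $(0,\infty)$. They hold for ruin at death and shortfall at death, with the lower wealth cutoff used by Bayraktar and Young (2007c). They also hold for time spent in debt and for sums and maxima of such criteria. Assumption (A) is automatic for lifetime ruin and the two criteria at death. Section 3.2 verifies it for lifetime shortfall when jumps are downward.

For $\pi\in\mathbf R$, define

$$I^\pi v(w)=\int\big[v(w+\pi y)-v(w)-\pi y\,v'(w)\big]\nu(dy),\tag{2.4}$$

$$L^\pi v=(rw-c+\theta\pi)v'+\tfrac12\sigma^2\pi^2v''+I^\pi v-\lambda v.\tag{2.5}$$

By dominated convergence,

$$\int\min(\pi^2y^2,|\pi y|)\,\nu(dy)=o(\pi^2)\qquad\text{as }|\pi|\to\infty.\tag{2.6}$$

The letter $C$ denotes a constant that may change from line to line.

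Let $O$ be a bounded open interval. A Borel function $\varphi$ on $\mathbf R$ is a *test function for $O$* if it is $C^2$ near $\bar O$ and $\varphi(x)\ge-C(1+|x|)$. Put $\rho_n=n\wedge\inf\{t:\int_0^t\pi_s^2ds\ge n\}$. If $w\in O$ and the stopping time $\tau$ exceeds neither $\rho_n$ nor the exit time from $O$, then

$$\mathbf E[e^{-\lambda\tau}\varphi(W_\tau)]=\varphi(w)+\mathbf E\int_0^\tau e^{-\lambda t}L^{\pi_t}\varphi(W_t)\,dt,\tag{2.7}$$

in which both sides may be $+\infty$. To see this, write $\varphi$ as a $C^2$ function with bounded first and second derivatives plus a nonnegative function that vanishes near $\bar O$. Apply Itô's formula to the first part and the compensation formula to the second.

**Lemma 2.1.** *Let $\tau$ be a bounded stopping time.*

*(a) For every strategy, $J(w;\pi)\ge\mathbf E[e^{-\lambda\tau}V(W_\tau)]$.*

*(b) If $W$ is bounded below by a positive constant on $[0,\tau)$, then $V(w)\le\mathbf E[e^{-\lambda\tau}V(W_\tau)]$.*

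*(c) Let $\varphi$ be a test function for $O$. If $\varphi\le V$ off $O$ and $L^\pi\varphi\ge0$ on $O$ for all $\pi$, then $\varphi\le V$ on $O$.*

*Proof.* Fix $\epsilon>0$. Because $V$ is finite and monotone, we can partition $\mathbf R$ into countably many Borel sets $A_i\subset[\underline w_i,\bar w_i]$ with $V(\underline w_i)-V(\bar w_i)\le\epsilon$. Each discontinuity point forms a set of its own.

Consider the probability measure with density proportional to $e^{-\lambda\tau}\mathbf 1_{\{W_\tau\in A_i\}}$. Under it, the pair $(R,\pi)$ shifted by $\tau$ is again a strategy. By (F1), (F2), and the memoryless property,

$$J(w;\pi)\ge\sum_i\mathbf E[e^{-\lambda\tau};W_\tau\in A_i]\,V(\bar w_i).$$

Letting $\epsilon\to0$ gives (a).

For (b), on $\{W_\tau\in A_i\}$ continue with an independent copy of an $\epsilon$-optimal strategy for $\underline w_i$, together with its driving process. By (F1)-(F3), the resulting cost is at most $\mathbf E[e^{-\lambda\tau}V(W_\tau)]+2\epsilon$.

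For (c), apply (2.7) and (a) at the minimum of $\rho_n$ and the exit time from $O$. This gives $\varphi(w)\le J(w;\pi)+\sup_O|\varphi|\,\mathbf E e^{-\lambda\rho_n}$. Let $n\to\infty$ and minimize over $\pi$. ∎

### 2.2. Smoothness of the Value Function

**Lemma 2.2.** *The function $V$ is convex on $(0,\infty)$. For every $\pi\in\mathbf R$, we have $L^\pi V\ge0$ there in the sense of distributions, and hence almost everywhere.*

*Proof.* Fix $w>0$ and a smooth $\chi\ge0$ with compact support in $(-w,\infty)$. Set

$$G(t,x)=\int V(x+\xi e^{rt})\chi(\xi)\,d\xi.$$

Hold the constant position $\pi$, and let $\tau$ be the minimum of a small $t$ and the exit time from a small neighborhood of $w$. Apply Lemma 2.1(b) at each initial wealth $w+\xi$ and integrate against $\chi$. By translation, $G(0,w)\le\mathbf E[e^{-\lambda\tau}G(\tau,W_\tau)]$.

The function $G$ is smooth, and $I^\pi G$ is continuous by (A). Apply Itô's formula, divide by $t$, and let $t\downarrow0$ to obtain

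$$(\partial_t+L^\pi)G(0,w)\ge0.$$

The left side is the distribution $L^\pi V$ applied to $\chi(\cdot-w)$; the term $\partial_tG$ accounts for the dependence of the drift on wealth.

Now divide by $\pi^2$ and let $\pi\to-\infty$. If jumps are downward, $I^\pi G(0,w)$ involves $G$ only to the right of $w$, where it is bounded. Otherwise $G$ has linear growth. In both cases, (2.6) gives $I^\pi G(0,w)=o(\pi^2)$, so $G_{xx}(0,w)\ge0$. Thus $V''\ge0$ as a distribution, and the monotone function $V$ is convex.

By convexity, the integrand in $I^\pi V$ is nonnegative for small $|y|$. Fubini's theorem then shows that the distribution $I^\pi V$ is the locally integrable function (2.4). The absolutely continuous part of the nonnegative measure $L^\pi V$ gives the last assertion. ∎

**Lemma 2.3.** *The function $V$ is continuous on $\mathbf R$ and positive on $(-\infty,b)$. If $w_0\in[0,b)$ and $a=-V'(w_0+)$ is finite, then*

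$$\limsup_{s\downarrow0}\frac{V(w_0-s)-V(w_0)}{s}\le a.\tag{2.8}$$

*In particular, $V\in C^1(0,b)$ and $V'<0$ there.*

*Proof.* Let $\Phi$ be a test function for $(-1,1)$ with $\Phi'<0<\Phi''$ on $[-1,1]$. Small jumps contribute nonnegatively to $I^\ell\Phi$, so (2.6) gives $I^\ell\Phi\ge-o(\ell^2)$ uniformly on $[-1,1]$. Hence

$$\theta\ell\Phi'+\tfrac12\sigma^2\ell^2\Phi''+I^\ell\Phi\ge-C_\Phi\quad\text{on }[-1,1],\text{ for all }\ell.$$

Let $w_0<b$, $a_1>0$, and $\varphi(w)=a_0+a_1\Phi((w-w_0)/s)$. Writing $\pi=s\ell$, we obtain on $O=(w_0-s,w_0+s)$

$$L^\pi\varphi\ge\frac{a_1}{s}(c-rw)|\Phi'|-\lambda\varphi-a_1C_\Phi\qquad\text{for all }\pi.\tag{2.9}$$

Define $\Phi_\epsilon(x)=-x+\epsilon(e^{-x}-e^{-1})$ for $x\ge-1-\epsilon$, and extend it as a constant to the left. Then $\Phi_\epsilon(0)>0$, $\Phi_\epsilon(x)\le-x$ for $x\ge1$, and $\Phi_\epsilon'\le-1-\epsilon/e$ on $[-1,1]$. Also, $\sup\Phi_\epsilon\to1$ as $\epsilon\to0$.

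*Continuity.* Take $\Phi=(1+\Phi_\epsilon)/3$, with $\epsilon$ so small that $\Phi\le1$. Suppose $a_1=V(w_0-)-V(w_0+)>0$. Choose $n>1$ with $a_1(n-1)/3\ge V(w_0+)$, and put $a_0=V(w_0+ns)$. Then $\varphi\le V(w_0-)$ everywhere, $\varphi\le a_0$ to the right of $w_0+s$, and $\varphi\le0$ to the right of $w_0+ns$. Therefore $\varphi\le V$ off $O$.

For small $s$, the right side of (2.9) is positive, and Lemma 2.1(c) gives

$$V(w_0+s/2)\ge V(w_0+ns)+a_1\Phi(1/2).$$

This is impossible as $s\downarrow0$. Continuity at $b$ follows from convexity.

*Positivity.* Suppose $w_0=\sup\{w:V(w)>0\}<b$. Use the same $\Phi$ with $a_0=0$ and $a_1=V(w_0-s)$. For small $s$ we obtain $V(w_0+s/2)>0$, a contradiction.

*Inequality (2.8).* Lemma 2.2 with $\pi=0$ gives $(c-rw_0)a\ge\lambda V(w_0)>0$. Suppose $V(w_0-s)\ge V(w_0)+a's$ along a sequence $s\downarrow0$, for some $a'>a$. Take $\Phi=\Phi_\epsilon$ with $a\sup\Phi_\epsilon\le a'$, and put $a_0=V(w_0)$ and $a_1=as$.

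Then $\varphi\le V$ to the left of $O$ by monotonicity, and to the right of $O$ by convexity. The right side of (2.9) is at least

$$a(c-rw_0)(1+\epsilon/e)-\lambda V(w_0)-Cs,$$

which is positive for small $s$. Lemma 2.1(c) gives the contradiction $V(w_0)\ge V(w_0)+as\Phi_\epsilon(0)$. ∎

Define

$$u(w)=L^0V(w)=(c-rw)|V'(w)|-\lambda V(w)\ge0,\qquad0<w<b.$$

This is the rate at which the individual loses by staying out of the market. The next lemma is the key to both smoothness and leveraging.

**Lemma 2.4.** *We have $u>0$ on $(0,b)$, and $u(0+)\in(0,\infty]$.*

*Proof.* Suppose $u(w_0+)=0$ for some $w_0\in[0,b)$. Then $a=-V'(w_0+)$ is finite and positive. By convexity, for $w_0<w<b$,

$$u(w)\le\lambda\big(V(w_0)-V(w)\big)\le\lambda a(w-w_0).$$

Let $\chi$ be a smooth probability density supported in $(1,2)$, and put

$$E_s(x)=\frac{V(w_0+sx)-V(w_0)}{s}+ax,\qquad G_s(x)=\int E_s(x+\xi)\chi(\xi)\,d\xi.$$

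Fix $K>2\lambda/\theta$. Test $L^{Ks}V\ge0$ against $s^{-1}\chi((w-w_0)/s)$ and divide by $s$:

$$0\le2\lambda a+\theta K\big(G_s'(0)-a\big)+\tfrac12\sigma^2K^2G_s''(0)+I^KG_s(0).$$

On $[0,\infty)$, we have $0\le E_s(x)\le ax$ and $E_s\to0$ locally uniformly as $s\downarrow0$. Hence $G_s\to0$ in $C^2[-\frac12,\frac12]$. On $[-K,0]$, (2.8) gives $E_s\le o(1)$ uniformly.

It follows that the part of $I^KG_s(0)$ with $|Ky|\le\frac12$ tends to zero. On the remaining set, which has finite measure, we have $Ky>-K$. The integrand there is at most $C(1+|y|)$ and has nonpositive upper limit. Fatou's lemma gives $\limsup I^KG_s(0)\le0$. Thus $0\le(2\lambda-\theta K)a$, a contradiction. ∎

Write $L^\pi V=H(w,\pi)+\frac12\sigma^2\pi^2V''$, in which

$$H(w,\pi)=u(w)+\theta\pi V'(w)+I^\pi V(w).$$

Also define

$$\gamma(w)=c-rw-\frac{\lambda V(w)}{|V'(w)|},\qquad\Gamma(\ell)=\theta\ell+\int(1+\ell y)_-\,\nu(dy).\tag{2.10}$$

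The quantity $\Gamma(\ell)$ is the expected excess return of a portfolio with leverage $\ell$ when losses beyond the owner's wealth are ignored.

On $[0,\infty)$, the function $V$ lies above its tangent at $w$. On $(-\infty,0)$, it lies above the value of that tangent at zero. The integrand of $I^\pi V(w)$ is therefore at least $V'(w)(w+\pi y)_-$, and

$$H(w,\pi)\ge|V'(w)|\,\big[\gamma(w)-w\,\Gamma(\pi/w)\big].\tag{2.11}$$

The proof of the next theorem is in Appendix A.

**Theorem 2.5.** *Under (F1)-(F3) and (A), $V\in C^2(0,b)$, $H$ is continuous, and*

$$\tfrac12\sigma^2V''(w)=\sup_{\pi\ne0}\left(-\frac{H(w,\pi)}{\pi^2}\right)_+,\qquad0<w<b.\tag{2.12}$$

*The supremum is attained when it is positive. In particular, $V$ solves the HJB equation $\min\{V'',\inf_\pi L^\pi V\}=0$.*

*Let $T$ be the limit of the exit times of $W$ from $(1/n,b-1/n)$. For $0<w<b$, every strategy satisfies*

$$J(w;\pi)\ge V(w)+\mathbf E\int_0^Te^{-\lambda t}L^{\pi_t}V(W_t)\,dt.\tag{2.13}$$

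We call $\pi$ an *optimal position* at $w$ if $L^\pi V(w)=0$. If $V''(w)>0$, the optimal positions are the maximizers in (2.12). If $V''(w)=0$, there might be no finite one, and the equation then calls for an arbitrarily large position.

By (2.13), an optimal strategy holds optimal positions at almost all times before $T$. The same inequality controls nearly optimal strategies. Indeed, for $w$ in a compact subset of $\{V''>0\}$, we have $L^\pi V(w)\ge\delta(1+\pi^2)$ for some $\delta>0$ outside any given neighborhood of the graph of optimal positions.

### 2.3. Leveraging at Low Wealth

By Lemma 2.4, the limit

$$\gamma_0=\gamma(0+)=c-\frac{\lambda V(0)}{|V'(0+)|}\tag{2.14}$$

belongs to $(0,c]$. This gives our main general result.

**Theorem 2.6.** *Consider any market (2.1) and any criterion satisfying (F1)-(F3) and (A).*

*(i) Every optimal position at $w\in(0,b)$ satisfies*

$$\theta\pi+\int(w+\pi y)_-\,\nu(dy)\ge\gamma(w).\tag{2.15}$$

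*(ii) For every $K>0$, there are $w_K\in(0,b)$ and $\delta>0$ such that*

$$L^\pi V(w)\ge\delta\qquad\text{whenever }0<w<w_K\text{ and }|\pi|\le K\sqrt w.$$

*If strategies must obey this cap while wealth is in $(0,w_K)$, then the infimum of $J(w;\pi)$ is strictly greater than $V(w)$ for every $w\in(0,w_K)$.*

*(iii) If $\int|y|^\beta\nu(dy)<\infty$ for some $\beta\in[1,2)$, then the conclusions of (ii) hold with the cap $\kappa w^{1-1/\beta}$, for some $\kappa>0$.*

*Proof.* Since $V''\ge0$, the right side of (2.11) is a lower bound for $L^\pi V(w)$. This proves (i).

By (2.6), $\Gamma(\ell)\le\epsilon\ell^2+C_\epsilon$ for every $\epsilon>0$. Under the cap in (ii),

$$w\Gamma(\pi/w)\le\epsilon K^2+C_\epsilon w,$$

which is less than $\gamma_0/2$ if first $\epsilon$ and then $w$ are small. Because $|V'|$ is nonincreasing and positive, the bound $L^\pi V\ge\delta$ follows.

A capped strategy is bounded until wealth leaves $(w/2,w_K)$. By Doob's inequality, there is $t_0>0$, independent of the strategy, such that this exit time exceeds $t_0$ with probability at least $1/2$. Now (2.13) gives the strict loss.

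For (iii), use $w\Gamma(\pi/w)\le\theta|\pi|+|\pi|^\beta w^{1-\beta}\int|y|^\beta\nu(dy)$. ∎

Inequality (2.15) explains why crashes do not deter the individual. The risk premium, together with the expected losses in excess of her wealth, must cover a fixed part of her consumption. Bounded leverage makes both terms $O(w)$. In particular, every constraint $|\pi_t|\le kW_{t-}$ is costly at low wealth. If the jumps have finite variation, part (iii) with $\beta=1$ shows that optimal positions even stay away from zero.

## 3. Lifetime Ruin, Lifetime Shortfall, and Deficit at Ruin

Section 3.1 gives the exact position at low wealth for the ruin problem. Section 3.2 does the same for lifetime shortfall and compares the two. Section 3.3 shows that the monotonicity assumptions of Theorem 2.6 cannot be dropped.

### 3.1. Probability of Lifetime Ruin

Let $\psi(w)=\inf_\pi\mathbf P(M_{\tau_d}\le0)$. In this subsection, $H$, $\gamma$, and $\gamma_0$ refer to $V=\psi$. Define

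$$\Gamma^*(\ell)=\max\{\Gamma(\ell),\Gamma(-\ell)\},\qquad\ell\ge0.$$

This function is convex and increases strictly from $0$ to $\infty$. It is *regularly varying with index $\alpha$* if $\Gamma^*(t\ell)/\Gamma^*(\ell)\to t^\alpha$ as $\ell\to\infty$, for each $t>0$.

We use the following facts from Bingham, Goldie, and Teugels (1987, Section 1.5).

- For a function of negative index, the defining convergence is uniform on each $[t_0,\infty)$, $t_0>0$.
- The inverse of an increasing function of index $\alpha>0$ has index $1/\alpha$.
- If $g$ is regularly varying at zero with index $-\zeta\in(-1,0]$, then $\int_0^xg\sim xg(x)/(1-\zeta)$, and $g\le Cg(w)$ on $[w/2,2w]$ for small $w$.
- If also $\zeta>0$, then $g(x)\le Cg(w)(x/w)^{-\zeta/2}$ for all small $x$ and $0<w\le x$.

**Theorem 3.1.** *Suppose $\Gamma^*$ is regularly varying with index $\alpha$. Assume either that $1<\alpha<2$, or that $\alpha=1$ and jumps are downward. Then $\psi'(0+)$ is finite and $\psi''>0$ near zero. Every choice $\pi^\psi(w)$ of optimal positions satisfies*

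$$\lim_{w\downarrow0}w\,\Gamma\!\left(\frac{\pi^\psi(w)}w\right)=\lim_{w\downarrow0}w\,\Gamma^*\!\left(\frac{|\pi^\psi(w)|}w\right)=\frac{2\gamma_0}{2-\alpha},\tag{3.1}$$

*in which $\gamma_0=c-\lambda/|\psi'(0+)|\in(0,c)$.*

*Proof.* Define $\ell_w$ by $w\Gamma^*(\ell_w)=1$, and put $g(w)=(w\ell_w)^{-2}$. Then $g$ is regularly varying at zero with index $-2+2/\alpha\in(-1,0]$. For $x\ne w$, let

$$q_w(x)=\frac{\psi(x_+)-\psi(w)-(x_+-w)\psi'(w)}{(x-w)^2}\ge0.$$

Because $\psi(x)=\psi(x_+)$, the substitution $\pi=tw\ell_w$ gives the identity

$$-\frac{H(w,\pi)}{\pi^2|\psi'(w)|g(w)}=\frac{w\Gamma(t\ell_w)-\gamma(w)}{t^2}-\frac1{|\psi'(w)|}\int\frac{q_w(w+\pi y)}{g(w)}\,y^2\nu(dy).\tag{3.2}$$

*The first term.* For $t>0$, put

$$h_w(t)=\frac{w\Gamma^*(t\ell_w)-\gamma(w)}{t^2},\qquad h(t)=\frac{t^\alpha-\gamma_0}{t^2}.$$

Fix $t_0>0$ with $t_0^\alpha<\gamma_0$. Since $\Gamma^*(\ell)/\ell^2$ has negative index, $h_w\to h$ uniformly on $[t_0,\infty)$ as $w\downarrow0$. By the monotonicity of $\Gamma^*$, $h_w<0$ on $(0,t_0]$ for small $w$.

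Discarding the integral in (3.2), we obtain from (2.12) that $\psi''/|\psi'|\le Cg$ near zero. As $g$ is integrable, $\psi'(0+)$ is finite. Hence, on some interval $(0,\eta]$,

$$\psi''(x)\le Cg(x),\qquad\psi'(x)-\psi'(0+)\le Cx\,g(x).$$

*The second term.* For small $w$, these bounds and convexity give

$$q_w(x)\le\begin{cases}Cg(w)\,w^2/(x-w)^2,&x<w/2,\\ Cg(w),&w/2\le x\le2w,\\ Cg(x\wedge\eta),&x>2w.\end{cases}$$

If $\alpha>1$, it follows that for some $\epsilon>0$,

$$\frac{q_w(w+\pi y)}{g(w)}\le C\min\big\{1,\ |t\ell_wy|^{-\epsilon}+w^\epsilon\big\}.$$

By dominated convergence, the integral in (3.2) tends to zero uniformly in $|t|\ge t_0$.

If $\alpha=1$, jumps are downward. Then $\Gamma<0$ on $(-\infty,0)$, so only $t>0$ can make (3.2) nonnegative. For such $t$, the case $x>2w$ does not occur, and the same conclusion holds.

*Conclusion.* The function $h$ vanishes at infinity and has a unique maximum, which is positive. It is attained at the point $t_*$ given by $t_*^\alpha=2\gamma_0/(2-\alpha)$. The supremum of (3.2) therefore tends to $h(t_*)$, so $\psi''>0$ near zero. Every maximizer satisfies $|t|\to t_*$ and $w\Gamma(t\ell_w)\to t_*^\alpha$. This is (3.1). ∎

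**Corollary 3.2.** *(i) If jumps are downward and $\int|y|\nu(dy)<\infty$, then*

$$\lim_{w\downarrow0}\pi^\psi(w)=\frac{2\gamma_0}{\theta+\int|y|\,\nu(dy)}.\tag{3.3}$$

*(ii) Let $1<\alpha<2$. Suppose $s^\alpha\nu(\{y:\pm y>s\})\to k_\pm<\infty$ as $s\downarrow0$, with $k=\max(k_+,k_-)>0$. Then*

$$|\pi^\psi(w)|\sim\left(\frac{2(\alpha-1)\gamma_0}{(2-\alpha)k}\right)^{1/\alpha}w^{1-1/\alpha}.\tag{3.4}$$

*For small $w$, the position is long if $k_->k_+$ and short if $k_+>k_-$.*

*Proof.* For $\ell>0$,

$$\Gamma(\pm\ell)=\pm\theta\ell+\ell\int_{1/\ell}^\infty\nu(\{y:\mp y>s\})\,ds.$$

In case (i), $\Gamma(\ell)/\ell\to\theta+\int|y|\nu(dy)$. In case (ii), $\Gamma(\pm\ell)/\ell^\alpha\to k_\mp/(\alpha-1)$. Apply (3.1). ∎

Because $\alpha$ can be arbitrarily close to $2$, the exponent $1/2$ in Theorem 2.6 cannot be lowered. Part (ii) also shows that an individual near ruin chooses the side of the market on which the more active small jumps are *losses*. She does so even if that means giving up the risk premium.

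**Example 3.3.** If $\nu=0$, Young (2004) gives $\psi(w)=(1-w/b)^p$, in which $p>1$ solves $(rp-\lambda)(p-1)=p\theta^2/(2\sigma^2)$. Then $\gamma_0=c-\lambda b/p$, and (3.3) equals $\theta b/(\sigma^2(p-1))$, in agreement with her strategy.

Now add downward jumps with $\nu(\{y<-s\})\sim ks^{-3/2}$. However small $k>0$ is, the position becomes asymptotic to $(2\gamma_0/k)^{2/3}w^{1/3}$, with $\gamma_0$ computed in the new market. The amount invested vanishes, while the leverage ratio grows like $w^{-2/3}$.

For compound Poisson crashes, the optimal positions can be assembled into an optimal strategy.

**Theorem 3.4.** *Suppose $\nu$ is finite and jumps are downward. Then $\psi''>0$ on $(0,b)$. It is optimal to hold the smallest optimal position $\pi^\psi(W_{t-})$ until wealth leaves $(0,b)$, and nothing thereafter.*

*Proof.* Put $\bar\theta=\theta+\int|y|\nu(dy)$. Then $H(w,\pi)=\bar\theta\pi\psi'(w)+O(1)$ as $\pi\to\infty$, so $\psi''(w)>0$. The optimal positions are positive by (2.15). They have a closed graph and are locally bounded and locally bounded away from zero. In particular, the smallest one is a Borel function.

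Between jumps, wealth must solve

$$dW=\big(rW-c+\bar\theta\pi^\psi(W)\big)dt+\sigma\pi^\psi(W)\,dB.$$

A one-dimensional equation with locally bounded Borel coefficients, and volatility locally bounded away from zero, has a weak solution until it leaves the interval. That solution is unique in law (Karatzas and Shreve, 1991, Section 5.5). We restart it at each Poisson jump.

Between jumps, the bounded process $e^W$ has drift at least $\frac12\sigma^2\pi_t^2-ce^b$. Hence $\int_0^{t\wedge T}\pi_s^2ds<\infty$, and the strategy is admissible. By (2.7) and bounded convergence,

$$\psi(w)=\mathbf E[e^{-\lambda T};\,T<\infty,\ W_T\le0],$$

which is the probability of lifetime ruin under this strategy. ∎

### 3.2. Expected Lifetime Shortfall

In this subsection, jumps are downward. Let $V^s(w)=\inf_\pi\mathbf E[(M_{\tau_d})_-]$.

We first check (A). Let $w<b$, $Z=b-W$, and $\pi_t=kZ_{t-}$ with $k>r/\theta$. Then $Z$ is a positive exponential Lévy process, and $\mathbf EZ_t^q=Z_0^qe^{t\Psi(q)}$. Here $\Psi$ is continuous and $\Psi(1)=r-k\theta<0$. Thus $Z^q$ is a supermartingale for some $q>1$, and

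$$\mathbf P(M_{\tau_d}\le x)\le\left(\frac{b-w}{b-x}\right)^q,\qquad x<w.\tag{3.5}$$

Hence $V^s$ is finite, and it is clearly not identically zero.

**Theorem 3.5.** *Suppose jumps are downward. Then $V^s$ is convex on $\mathbf R$ and differentiable at zero, and $(V^s)''>0$ on a right neighborhood of zero. Every choice $\pi^s(w)$ of optimal positions satisfies*

$$\lim_{w\downarrow0}\pi^s(w)=\frac2\theta\left(c-\frac{\lambda bV^s(0)}{b+V^s(0)}\right)>0.\tag{3.6}$$

*Proof.* Let $a$ be the infimum of $\mathbf E\sup_{t\le\tau_d}Z_t$ over all strategies when $Z_0=1$. By scaling, $V^s(w)\ge a(b-w)-b$ for $w<b$, with equality for $w\le0$. Hence $|(V^s)'(0+)|\le a$, and (2.8) gives the reverse inequality. Thus $V^s$ is differentiable at zero and convex on $\mathbf R$. Since $a=1+V^s(0)/b$, the right side of (3.6) is $2\gamma_0/\theta$, with $\gamma_0$ computed from $V^s$.

Now

$$-\frac{H(w,\pi)}{\pi^2}=|(V^s)'(w)|\,\frac{\theta\pi-\gamma(w)}{\pi^2}-\frac{I^\pi V^s(w)}{\pi^2},$$

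and $I^\pi V^s\ge0$ by convexity. For small $w$, only $\pi\ge\gamma_0/(2\theta)$ can make this expression nonnegative. Also, (2.12) shows that $(V^s)''$ is bounded near zero.

Because $V^s$ is affine on $(-\infty,0]$, for these $\pi$ we have

$$0\le\frac{I^\pi V^s(w)}{\pi^2}\le C\int\min\left(y^2,\frac{w|y|}\pi\right)\nu(dy).$$

The right side tends to zero uniformly in these $\pi$. The maximizers therefore converge to the unique maximizer $2\gamma_0/\theta$ of $(\theta\pi-\gamma_0)/\pi^2$, and the maximum is positive. ∎

For downward jumps as in Corollary 3.2(ii), we conclude that $\pi^s(w)/\pi^\psi(w)\to\infty$ as $w\downarrow0$. Lifetime shortfall was introduced to temper leveraging, but in these markets it calls for far more.

Let $\psi(w;x)$ be the minimum probability of lifetime ruin with ruin level $x$. Since $\mathbf E[(M_{\tau_d})_-]=\int_{-\infty}^0\mathbf P(M_{\tau_d}\le x)\,dx$, we always have

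$$V^s(w)\ge\int_{-\infty}^0\psi(w;x)\,dx.\tag{3.7}$$

Bayraktar and Young (2007c) proved equality when $\nu=0$. The next theorem, proved in Appendix B, shows that downward jumps of any size or intensity destroy it.

**Theorem 3.6.** *Suppose jumps are downward. The following are equivalent.*

*(i) $\nu=0$.*

*(ii) For some $w\in(0,b)$, one strategy minimizes the probability of lifetime ruin for all levels $x<w$.*

*(iii) For every $w\in(0,b)$, some strategy attains both $\psi(w)$ and $V^s(w)$.*

*(iv) Equality holds in (3.7) for every $w\in(0,b)$.*

### 3.3. Deficit at Ruin

Let $\tau_0=\inf\{t:W_t\le0\}$. For $K>0$, define

$$U(w)=\inf_\pi\mathbf E\big[(1+K|W_{\tau_0}|)\,\mathbf 1_{\{\tau_0\le\tau_d\}}\big].\tag{3.8}$$

This is a penalty of the type studied by Gerber and Shiu (1998). It is not monotone, because a poorer path that creeps to zero can cost less than a richer path that crashes through zero.

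**Theorem 3.7.** *Suppose $\nu$ is finite, jumps are downward, and $\nu((-1,y))>0$ for all $y>-1$. Suppose also that $\lambda>\mu$. Given $\epsilon>0$, the following holds for all sufficiently large $K$. The conclusions of Theorem 2.5 apply to $U$, we have $U''>0$ on a right neighborhood of zero, and every optimal position satisfies $0<\pi<(1+\epsilon)w$.*

*Proof.* We have $U(w)=1+K|w|$ for $w\le0$ and $\psi\le U\le1$ on $(0,\infty)$. In particular, $U$ is continuous at zero and positive below $b$.

From any wealth in $(0,b)$, the individual can hold $\pi=0$ until she reaches any lower positive wealth. This only discounts the penalty, so $U$ is nonincreasing. The same waiting argument replaces (F1) when nearby initial wealths are compared in the proof of Lemma 2.1. That lemma therefore holds for $\tau\le\tau_0$ and $\bar O\subset(0,b)$. Consequently, Lemma 2.2 holds for $U$, as do Lemmas 2.3 and 2.4 at points $w_0>0$. Appendix A needs nothing more.

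Decrease $\epsilon$ so that $\theta(1+\epsilon)<\lambda-r$. Let $a=|U'(0+)|$. Since $U\ge\psi$ with equality at zero, $0<a\le|\psi'(0+)|$, which is finite by Theorem 3.1. Take $K>|\psi'(0+)|$, so that $U$ is convex on $\mathbf R$. With $D(\ell)=\int(1+\ell y)_-\nu(dy)$, we have for $\ell\ge0$

$$\begin{aligned}H(w,\ell w)={}&u(w)-\theta\ell w|U'(w)|+(K-a)wD(\ell)\\&+\int\!\!\int_0^w(\ell w|y|-w+x)_+\,U''(x)\,dx\,\nu(dy).\end{aligned}\tag{3.9}$$

The ratio $D(\ell)/\ell$ is nondecreasing and is positive for $\ell>1$. For large $K$, it follows that $H(w,\ell w)>0$ whenever $\ell\ge1+\epsilon$. Convexity gives the same for $\ell\le0$. This proves the bound on optimal positions.

For $0\le\ell\le1+\epsilon$, the function (3.9) is locally Lipschitz in $w$. Almost everywhere,

$$\frac d{dw}H(w,\ell w)\ge\big[\lambda-r-\theta(1+\epsilon)\big]|U'|-(c-rw)U''-\nu(\mathbf R)\,(a-|U'|).\tag{3.10}$$

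Suppose $U''(w_1)=0$, with $w_1$ so small that the first term on the right exceeds $\nu(\mathbf R)(a-|U'(w_1)|)$. Then $H(w_1,\cdot)\ge0$, and the right side of (3.10) is positive near $w_1$. Hence $H\ge0$ on a right neighborhood of $w_1$, and $U''=0$ there by (2.12).

Since $U'$ does not change along this interval, the argument continues up to $b$. Then $u'=(\lambda-r)|U'|>0$ on $(w_1,b)$. This contradicts $u(w_1)>0=u(b-)$. ∎

## 4. Summary and Future Research

In a Lévy market with a Brownian component, unbounded leverage at low wealth is common to all monotone shortfall criteria that satisfy (A). Crashes do not remove it. Sufficiently active small jumps make the ruin-minimizing amount vanish at zero wealth, but always more slowly than $\sqrt w$. The coincidence of the ruin and shortfall strategies is much less robust, since any downward jumps destroy it. Under the hypotheses of Theorem 3.7, leverage at low wealth can be bounded by giving up monotonicity.

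Several questions remain open. We have not determined whether $\psi''$ can vanish away from zero when the jumps have infinite variation, and we have not constructed an optimal strategy in that case. Our convexity argument needs $\sigma>0$, so pure-jump markets require a different method. It would also be useful to allow a hazard rate that depends on age.

## Appendix A. Proof of Theorem 2.5

At this stage $V\in C^1(0,b)$, and $H$ is well defined with values in $(-\infty,\infty]$ by (2.11).

*Step 1: touching from below.* Let $w_0\in(0,b)$ and $q>0$. Suppose the parabola

$$P(w)=V(w_0)+V'(w_0)(w-w_0)+\tfrac12q(w-w_0)^2$$

lies strictly below $V$ on a punctured neighborhood of $w_0$. We claim that

$$H(w_0,\pi)+\tfrac12\sigma^2\pi^2q\le0\qquad\text{for some }\pi.\tag{A.1}$$

Suppose not. For small $\eta$, let $\varphi_\eta$ equal $P$ on $N_\eta=[w_0-\eta,w_0+\eta]$ and $V$ elsewhere. This function is lower semicontinuous. For $w\in N_{\eta/2}$, the integrand of $I^\pi\varphi_\eta(w)$ is nonnegative if $|\pi y|\le\eta/2$ and is at least $-C|\pi y|$ otherwise. By Fatou's lemma, $L^\pi\varphi_\eta(w)$ is lower semicontinuous on $N_{\eta/2}\times\mathbf R$. By (2.6), it is at least $\frac14\sigma^2q\pi^2-C_\eta$ there.

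As $\eta\downarrow0$, $L^\pi\varphi_\eta(w_0)$ increases to the left side of (A.1). The compact sets $\{\pi:L^\pi\varphi_\eta(w_0)\le0\}$ thus decrease to the empty set, so one of them is empty. Fix that $\eta$. By semicontinuity and the quadratic lower bound, there are $\delta>0$ and an open interval $O$ with $w_0\in O\subset N_{\eta/2}$ such that

$$L^\pi\varphi_\eta\ge\delta(1+\pi^2)\quad\text{on }O,\text{ for all }\pi.$$

Put $\varphi=\varphi_\eta+\epsilon\mathbf 1_{N_\eta}$. On $O$,

$$L^\pi\varphi\ge\delta(1+\pi^2)-\epsilon\big[\lambda+\nu(\{|\pi y|>\eta/2\})\big].$$

The bracket is at most $C(1+\pi^2)$. For small $\epsilon$, we therefore have $L^\pi\varphi\ge0$ on $O$ and $\varphi\le V$ off $O$. Lemma 2.1(c) gives $V(w_0)+\epsilon\le V(w_0)$. This contradiction proves (A.1).

*Step 2: a bound on the second derivative.* Let $\mathcal K\subset(0,b)$ be a compact interval. By Lemma 2.4 and (2.11),

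$$H(w,\pi)\ge\delta-C|\pi|-C\pi^2\quad\text{on }\mathcal K\times\mathbf R,$$

for some $\delta>0$. Hence there is a $q$ for which (A.1) fails at every point of $\mathcal K$.

It follows that $V(w)-\frac12(q+1)w^2$ is concave on $\mathcal K$. Otherwise, after subtraction of an affine function, it would have an interior minimum, and Step 1 would apply there. Since $V$ is convex, $V'$ is locally Lipschitz.

For $(w,\pi)$ in a compact set, the integrand of $I^\pi V(w)$ is now bounded in absolute value by $Cy^2$; for large $y$ we use (A). Because $V$ is continuous on $\mathbf R$, the function $H$ is finite and continuous.

*Step 3: the equation.* Let $Q(w)$ denote the right side of (2.12). The function $(-H/\pi^2)_+$ vanishes for small $|\pi|$ because $u>0$. It tends to zero as $|\pi|\to\infty$ by (2.6) and (2.11). Both statements are locally uniform in $w$. Thus $Q$ is continuous, and the supremum is attained when it is positive.

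Lemma 2.2, applied to rational $\pi$, gives $\frac12\sigma^2V''\ge Q$ almost everywhere. Suppose the inequality is strict at a point where $V'$ is differentiable. Then any $q$ with $Q<\frac12\sigma^2q<\frac12\sigma^2V''$ contradicts Step 1. Therefore $\frac12\sigma^2V''=Q$ almost everywhere. As $V'$ is locally Lipschitz and $Q$ is continuous, $V\in C^2(0,b)$ and (2.12) holds everywhere.

*Step 4: the loss inequality.* The function $V$ is now a test function for $(1/n,b-1/n)$. Combine (2.7) with Lemma 2.1(a) at the minimum of $\rho_n$ and the exit time from that interval. Since $L^\pi V\ge0$, monotone convergence gives (2.13). ∎

## Appendix B. Proof of Theorem 3.6

If $\nu=0$, the optimal strategy of Young (2004) does not depend on the ruin level, so (i) implies (ii). By scaling, (ii) holds for every $w\in(0,b)$ once it holds for one. Integration over the levels then gives (iii).

*(iii) implies (iv).* Let $V^s(w;x)=\inf_\pi\mathbf E[(x-M_{\tau_d})_+]$. By scaling,

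$$V^s(w;x)=\frac{b-x}b\,V^s\!\left(b-b\,\frac{b-w}{b-x}\right),\qquad x<w<b.$$

This function is $C^1$ in $x$, and it tends to zero as $x\to-\infty$ by (3.5). For a strategy as in (iii) and $0<x<w$,

$$V^s(w;x)-V^s(w;0)\le x\,\mathbf P(M_{\tau_d}<x).$$

Letting $x\downarrow0$ gives $\partial_xV^s(w;0)\le\psi(w)$ for every $w\in(0,b)$. By scaling, $\partial_xV^s(w;x)\le\psi(w;x)$ for all $x<w$. Integration over $x<0$ gives the reverse of (3.7).

*(iv) implies (i).* We first show that a linear rule is optimal for the ruin problem. We then show that this forces $\nu=0$.

*Step 1.* Put $G(t)=\psi(b-bt)$, so that $\psi(w;x)=G((b-w)/(b-x))$. By (3.5), $G(t)\le t^q$ with $q>1$, so $G'(0+)=0$. With $z=1-w/b$, the right side of (3.7) is

$$\Sigma(w)=(b-w)\int_0^zG(t)\,t^{-2}dt,\qquad w<b.$$

For $w\le0$, both $\Sigma$ and $V^s$ have the form $a(b-w)-b$. Under (iv) they agree at zero by continuity, so they agree on $(-\infty,b)$. For $0<w<b$, direct differentiation gives

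$$\Sigma'(w)=-\int_0^z\frac{G'(t)}t\,dt=\int_{-\infty}^0\psi_w(w;x)\,dx,\qquad\Sigma''(w)=\frac{G'(z)}{b-w}=\int_{-\infty}^0\psi_{ww}(w;x)\,dx.$$

Fubini's theorem applies to the jump term, because its integrand is nonnegative for small $|y|$ and absolutely integrable for the other $y$. Hence

$$L^\pi V^s(w)=\int_{-\infty}^0L^\pi\psi(\cdot\,;x)(w)\,dx.\tag{B.1}$$

For $\pi=k(b-w)$, the integrand equals $\mathcal L^kG(t)$ at $t=(b-w)/(b-x)$, in which

$$\mathcal L^kG(t)=(r-k\theta)tG'+\tfrac12\sigma^2k^2t^2G''+\int\big[G(t(1-ky))-G(t)+kytG'(t)\big]\nu(dy)-\lambda G.$$

By Theorem 2.5, this is nonnegative and jointly continuous for $k\in\mathbf R$ and $0<t<1$.

Take $\pi=\pi^s(w)$ in (B.1). Then $\mathcal L^kG=0$ on $(0,1-w/b)$ for $k=\pi^s(w)/(b-w)$. Let $w\downarrow0$ and use Theorem 3.5. We obtain a single $\kappa>0$ with $\mathcal L^\kappa G=0$ on $(0,1)$.

*Step 2.* Put $Y(x)=G(e^{-x})$. For $k>0$ and $x>0$, we can write $\mathcal L^kG(e^{-x})=(A_k*Y)(x)$. Here $A_k$ is a distribution supported in $[0,\log(1+k)]$, with Laplace transform

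$$\hat A_k(s)=(k\theta-r)s+\tfrac12\sigma^2k^2s(s+1)+\int\big[(1-ky)^{-s}-1-sky\big]\nu(dy)-\lambda.$$

Because the jumps are bounded and square-integrable, $A_k$ is differentiable in $k$ as a distribution. Write $A=A_\kappa$ and $\dot A=\partial_kA_k|_{k=\kappa}$.

On $(0,\infty)$, $A_k*Y$ is nonnegative for all $k>0$ and vanishes for $k=\kappa$. Testing against nonnegative smooth functions and differentiating in $k$, we find that $\dot A*Y$ also vanishes on $(0,\infty)$.

The derivative $Y'$ is a nonzero, nonpositive, integrable function supported in $[0,\infty)$. Thus $A*Y'$ and $\dot A*Y'$ are supported at the origin. They therefore equal $p_1(\partial)\delta_0$ and $p_2(\partial)\delta_0$ for some polynomials $p_1$ and $p_2$. By the commutativity of convolution,

$$p_2(\partial)A=p_1(\partial)\dot A.\tag{B.2}$$

As $s\to+\infty$, the jump integrals in $\hat A_k(s)$ and $\partial_k\hat A_k(s)$ are $o(s^2)$ by (2.6). The Laplace transforms of $A$ and $\dot A$ are therefore asymptotic to $\frac12\sigma^2\kappa^2s^2$ and $\sigma^2\kappa s^2$. The transform of $Y'$ has no positive zero. It follows that $p_1(s)/p_2(s)\to\kappa/2$, so $p_1$ and $p_2$ are nonzero and have the same degree $n$.

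Let $\Lambda$ be the image of $\nu$ under $y\mapsto\xi=\log(1-\kappa y)$. On $(0,\infty)$,

$$A=\Lambda,\qquad\dot A=-(\beta\Lambda)',\qquad\text{in which }\beta(\xi)=\frac{1-e^{-\xi}}\kappa>0.$$

On that half-line, (B.2) becomes

$$p_1(\partial)(\beta\Lambda)'+p_2(\partial)\Lambda=0.$$

This is a homogeneous linear differential equation of order $n+1$. Its coefficients are smooth, and its leading coefficient never vanishes. Every distributional solution of such an equation is a classical solution (Hörmander, 1990, Section 3.1). Since $\Lambda$ vanishes on $(\log(1+\kappa),\infty)$, uniqueness for the initial-value problem gives $\Lambda=0$. Hence $\nu=0$. ∎
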